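\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\hp}{\widehat\psi}

\title{Optimal estimation of seasonal long-memory parameters\\ from sparse samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process with spectral density $h(\lambda)|\lambda^2-s_0^2|^{-2\alpha}$ is observed at $n$ times, which can be chosen in $[0,T]$. Simultaneous estimators of $s_0$ and $\alpha$ are built from randomly sampled filter transforms. Their errors are of order $T^{-1}+n^{-1/(1-2\alpha)}$ and $T^{-\beta/(2\beta+1)}+n^{-\beta/(2\beta+1-2\alpha)}$, where $\beta$ is the smoothness of $h$ at $s_0$. The first rate requires no smoothness. Along geometric sequences the bounds hold almost surely, up to iterated logarithms. It is proved that no sampling design, even a fully sequential one, gives better rates. For long horizons, both rates are polynomially faster than the classical rates $n^{-1}$ and $n^{-\beta/(2\beta+1)}$.
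\end{abstract}

\noindent\textbf{Keywords:} Gaussian process, cyclic long memory, filter transform, random sampling, sequential design, minimax rate.

\tableofcontents

\section{Introduction}

Many records in economics, hydrology and geophysics contain persistent cycles whose amplitudes and phases drift slowly. Their covariances oscillate and decay hyperbolically, which corresponds to a pole of the spectral density at a non-zero frequency. A semiparametric continuous-time model for such data is a stationary Gaussian process $X(t)$ with the Gegenbauer-type spectral density
\begin{equation}\label{model}
f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}},\qquad \lambda\in\R .
\end{equation}
The location $s_0$, the memory parameter $\alpha\in(0,1/2)$ and the function $h$ are unknown.

Most of the literature concerns time series observed at $t=1,\dots,n$. In parametric models, Giraitis, Hidalgo and Robinson \cite{GHR} estimated the pole with error $O_P(n^{-1})$. Semiparametric estimators with rates close to $n^{-1}$ were studied in \cite{Hid,HS,Yaj}. For the memory parameter, the benchmark under smoothness $\beta$ is $n^{-\beta/(2\beta+1)}$. See \cite{AG,GRS} for a pole at the origin, and \cite{Hid} for an unknown pole and $\beta=2$.

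Alomari, Ayache, Fradon and Olenko \cite{AAFO} estimated both parameters of \eqref{model} from low-frequency filter transforms of the whole trajectory. Their main result, Theorem 5.1, bounds both errors almost surely by a multiple of $\max(a_j^2r_j,a_j^{-1})$. Here $a_j$ is the scale of the filter and $r_j$ controls the stochastic error. Asymptotic normality was obtained in \cite{AFNO}. The paper \cite{AKO} treats fine sampling grids and gives the bound $\max(a_j^2r_j,a_j^{-2})$. For a record of length $T$ these two bounds are at best of order $T^{-1/7}$ and $T^{-2/9}$, see Remark~\ref{compare}.

Irregular observation times have also been investigated. Random sampling is a classical remedy for aliasing \cite{Mas,SS}, and it was combined with wavelets in \cite{BB}. Its effect on long memory was studied in \cite{OPR,PV}, where the law of the sampling intervals is fixed. Sparse designs for estimating a Toeplitz covariance matrix from independent replicates were analysed in \cite{ELMM}. None of these works determines how accurately $(s_0,\alpha)$ can be estimated from a given number of well-placed observations.

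This paper answers that question for every number of observations $n$ and every horizon $T$. The optimal orders of the errors are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|l|l|}\hline
Parameter & Smoothness of $h$ & Optimal error\\\hline
$s_0$ & none & $T^{-1}+n^{-1/(1-2\alpha)}$\\
$\alpha$ & $h(\lambda)=1+O(\lambda^4)$ at the origin, as in \cite{AAFO} & $T^{-4/9}+n^{-4/9}$\\
$\alpha$ & order $\beta$ at $s_0$ ($\beta=4$ in \cite{AFNO,AKO}) & $T^{-\beta/(2\beta+1)}+n^{-\beta/(2\beta+1-2\alpha)}$\\\hline
\end{tabular}
\end{center}
In all cases $h$ is assumed to be bounded away from zero near $s_0$, so that it cannot cancel the pole. The upper bounds are given in Theorem~\ref{main} and the lower bounds in Theorem~\ref{lower}.

The terms in $T$ already improve the rates of \cite{AAFO,AKO}, and they agree with what the discrete-time theory suggests. The main novelty lies in the terms in $n$. For example, if $\alpha=0.4$ and the horizon is long enough, then $n$ observations locate the pole with error of order $n^{-5}$. In general, about $T^{1-2\alpha}$ values give the same order of accuracy for $s_0$ as the continuous record on $[0,T]$. Our design has two stages and does not use the value of $\alpha$. The lower bounds allow each observation time to depend on all earlier values. They follow from a Hellinger inequality for sequentially sampled Gaussian processes, Lemma~\ref{hell}.

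Several ingredients come from earlier work. Averaged squared filter coefficients and the equation $f(0)=s_0^{-4\alpha}$ are used as in \cite{AAFO}, which builds on \cite{BB}. Locating a frequency by successive refinements from random samples is familiar from sparse Fourier algorithms \cite{GGIMS,PS}. Making more repetitions at the coarse levels to avoid a logarithmic loss is a device from phase estimation \cite{Hig}. Our bias reduction is in the spirit of \cite{AG}, and the perturbation of $\alpha$ in the lower bound is modelled on \cite{GRS}.

Section~\ref{s2} describes the model and the sampled filter transforms. A statistic for $s_0$ is constructed in Section~\ref{s3}, and statistics for $\alpha$ in Section~\ref{s4}. They are combined in Section~\ref{s5}. Optimality is proved in Section~\ref{s6}, and Section~\ref{s7} lists open questions.

\section{Definitions and auxiliary results}\label{s2}

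Let $X(t)$, $t\in\R$, be a real, measurable, centred Gaussian process with
$\E X(t)X(t')=\int e^{\ii(t-t')\lambda}f(\lambda)\,d\lambda$.
Fix $K\ge8$ and $\beta>0$, and put $\theta=1/K$ and $r=\lceil\beta\rceil-1$.

\begin{assumption}\label{A1}
The density $f$ has the form \eqref{model}, with $1+\theta\le s_0\le K$, $\theta\le\alpha\le\frac12-\theta$ and $\int f\le K$. The function $h$ is even and measurable, $0\le h\le K$, and $h\ge\theta$ on $[s_0-\theta,s_0+\theta]$.
\end{assumption}

This suffices to estimate $s_0$. For $\alpha$, either of the next two conditions can be used.

\begin{assumption}\label{A2}
$|h(\lambda)-1|\le K\lambda^4$ for $|\lambda|\le1/2$.
\end{assumption}

\begin{assumption}\label{A3}
There are $h_0,\dots,h_r\in[-K,K]$ such that $|h(s_0+x)-\sum_{l=0}^rh_lx^l|\le K|x|^\beta$ for $|x|\le\theta$.
\end{assumption}

Denote by $\cF$ the class of densities satisfying Assumption~\ref{A1}. Let $\cG$ and $\cH_\beta$ be its subclasses defined by Assumptions~\ref{A2} and~\ref{A3}, respectively.

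\begin{remark}
Each density in the model of \cite{AFNO,AKO} belongs to $\cG\cap\cH_4$ for large $K$. In \cite{AAFO}, $h$ is required to be smooth only near the origin and to be positive near $s_0$. If positivity is understood as a positive lower bound, such a density belongs to $\cG$ for large $K$. The remaining case is treated in Remark~\ref{nopole}.
\end{remark}

\begin{definition}
Let $n\in\mathbb N$ and $1\le T\le\infty$. An \emph{$(n,T)$-design} selects real times $t_1,\dots,t_n\in[0,T]$. Each $t_i$ is a measurable function of $X(t_1),\dots,X(t_{i-1})$ and of an auxiliary random element independent of $X$. The data consist of this element and $X(t_1),\dots,X(t_n)$. We write $N=\min(n,T)$.
\end{definition}

Fix a real filter $\psi\in C^\infty(\R)$ supported in $[0,1]$ such that
\[
\int\psi(u)\,du=0,\qquad \int|\hp(y)|^2dy=1,\qquad\text{where }\ \hp(y)=\int e^{-\ii yu}\psi(u)\,du .
\]
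The function $\hp$ is entire, decreases faster than any power on $\R$, and vanishes at $0$. Its modulus is even.

In Sections~\ref{s2}--\ref{s5} the letters $c,C,\kappa$ denote positive constants that depend only on $K,\beta,\psi$, unless stated otherwise. They may change from line to line. The norm in $L_p(\PP)$ is $\|\cdot\|_p$.

\begin{definition}
We write $\xi\prec\rho$ if
\[
\PP(|\xi|>x\rho)\le C\exp(-x^\kappa)\qquad\text{for all }x\ge0 .
\]
An event is \emph{negligible} if its probability is at most $C\exp(-N^\kappa)$.
\end{definition}

\begin{remark}\label{prec}
The relation $\prec$ is preserved by constant factors, and by sums and maxima of a bounded number of terms. By Markov's inequality, it holds if $\|\xi\|_p\le Cp^3\rho$ for all $p\ge2$. If $|\xi|\le C$ and $\rho\ge N^{-C}$, then negligible events can be discarded in proving $\xi\prec\rho$, because only the values $x\le CN^C$ matter.
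\end{remark}

For a scale $a\ge1$, a frequency $\omega\ge0$ and $b\in\mathbb Z$, define the modulated filter transform
\[
d_b(\omega)=\sqrt a\int_0^1\psi(u)e^{-\ii a\omega u}X(a(b+u))\,du .
\]
For every trigonometric polynomial $Z(y)=\sum_bz_be^{\ii by}$, the covariance formula gives
\begin{equation}\label{quad}
\E\Big|\sum_bz_bd_b(\omega)\Big|^2=\int|Z(y)|^2|\hp(y-a\omega)|^2f(y/a)\,dy .
\end{equation}
In particular,
\[
J(a,\omega):=\E|d_b(\omega)|^2=\int|\hp(y)|^2f(\omega+y/a)\,dy .
\]

\begin{lemma}\label{mean}
There are constants $c_1,C_1>0$ such that the following hold for $f\in\cF$, $a\ge1$ and $\omega\ge0$.
\begin{enumerate}
\item[\rm(i)] $J(a,\omega)\le C_1a^{2\alpha}(1+a|\omega-s_0|)^{-2\alpha}$.
\item[\rm(ii)] $J(a,\omega)\ge c_1a^{2\alpha}$ if $a|\omega-s_0|\le1$.
\item[\rm(iii)] If $f\in\cH_\beta$, then $\ln J(a,s_0)=2\alpha\ln a+\sum_{l=0}^r\eta_la^{-l}+O(a^{-\beta})$, where the $\eta_l$ do not depend on $a$.
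\item[\rm(iv)] If $f\in\cG$, then $J(a,0)=s_0^{-4\alpha}+c_\psi\alpha s_0^{-4\alpha-2}a^{-2}+O(a^{-4})$, where $c_\psi=2\int y^2|\hp(y)|^2dy$.
\end{enumerate}
The remainders are uniform over the respective classes.
\end{lemma}

\begin{proof}
(i) Since $\max(|\lambda-s_0|,|\lambda+s_0|)\ge1$,
\begin{equation}\label{env}
f(y/a)\le Ka^{2\alpha}\big(|y-as_0|^{-2\alpha}+|y+as_0|^{-2\alpha}\big).
\end{equation}
Also, $\int|\hp(y)|^2|y-z|^{-2\alpha}dy\le C(1+|z|)^{-2\alpha}$ for all $z$. This is clear for the part where $|y-z|\ge(1+|z|)/2$, and on the other part $|\hp(y)|^2\le C/(1+|z|)$. It remains to note that $\omega+s_0\ge|\omega-s_0|$.

(ii) Put $z=a(s_0-\omega)$. For $|y-z|\le\theta$ we have $f(\omega+y/a)\ge\theta a^{2\alpha}/(2K+1)$. As $\hp$ is entire and non-zero, the continuous function $z\mapsto\int_{z-\theta}^{z+\theta}|\hp|^2$ has a positive minimum on $[-1,1]$.

(iii) For $|x|\le\theta$,
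\[
f(s_0+x)=|x|^{-2\alpha}\Big(\sum_{l=0}^rH_lx^l+O(|x|^\beta)\Big),\qquad |H_l|\le C,\quad H_0\ge c .
\]
Insert this in $J(a,s_0)$. The region $|y|>\theta a$ contributes less than any power of $a^{-1}$, because $\hp$ decreases rapidly and $\int f(s_0+y/a)\,dy\le Ka$. Hence
\[
a^{-2\alpha}J(a,s_0)=\sum_{l=0}^rH_la^{-l}\int|\hp(y)|^2|y|^{-2\alpha}y^l\,dy+O(a^{-\beta}).
\]
The left side and the term with $l=0$ are bounded away from zero. Taylor's formula for the logarithm gives the claim, since $r+1\ge\beta$.

(iv) Argue in the same way with $f(\lambda)=s_0^{-4\alpha}+2\alpha s_0^{-4\alpha-2}\lambda^2+O(\lambda^4)$, $|\lambda|\le1/2$.
\end{proof}

We now replace the integral in $d_b$ by an average over random times. Let $m,k\in\mathbb N$. Let $U_{bi},U'_{bi}$ be independent uniform variables on $[0,1]$, independent of $X$. Put
\[
D_b(\omega)=\frac{\sqrt a}{k}\sum_{i=1}^k\psi(U_{bi})e^{-\ii a\omega U_{bi}}X(a(b+U_{bi})),
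\]
define $D_b'(\omega)$ in the same way from the $U'_{bi}$, and set
\[
S_{a,m,k}(\omega)=\frac1m\sum_{b=0}^{m-1}\operatorname{Re}\big(D_b(\omega)\overline{D'_b(\omega)}\big).
\]
The whole function $S_{a,m,k}(\cdot)$ is computed from $2mk$ values of $X$ in $[0,am]$. The next lemma shows that near the pole it is enough to take $k$ of order $a^{1-2\alpha}$ in a window of length $a$.

\begin{lemma}\label{conc}
Let $f\in\cF$ and $S=S_{a,m,k}$.
\begin{enumerate}
\item[\rm(i)] For each $\omega\ge0$, $\ S(\omega)-J(a,\omega)\prec(a^{2\alpha}+a/k)\,m^{\alpha-1/2}$.
\item[\rm(ii)] If $m\le a^{2\beta}$, then $\ \sup_{|\omega-s_0|\le1/(a\sqrt m)}|S(\omega)-J(a,s_0)|\prec(a^{2\alpha}+a/k)\,m^{-1/2}$.
\item[\rm(iii)] If $m\le a^8$, then $\ S(0)-J(a,0)\prec(1+a/k)\,m^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that real variables $\xi_i$ are independent and centred conditionally on some $\sigma$-field. Symmetrization and the inequalities of Khintchine and Minkowski give
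\begin{equation}\label{MZ}
\Big\|\sum_i\xi_i\Big\|_p\le2\sqrt p\,\Big(\sum_i\|\xi_i\|_p^2\Big)^{1/2},\qquad p\ge2 .
\end{equation}

Fix $\omega$ and write $J=J(a,\omega)$. Given $X$, the variable $D_b$ is an average of independent terms with mean $d_b$. Each $X(a(b+U_{bi}))$ is Gaussian with variance at most $K$. Applying \eqref{MZ} to real and imaginary parts, we get $\|D_b-d_b\|_p\le Cp\sqrt{a/k}$. As $d_b$ is Gaussian,
\begin{equation}\label{Dp}
\|D_b\|_p\le Cp\,(J+a/k)^{1/2}.
\end{equation}
Given $X$, the summands of $S$ are independent and have means $|d_b|^2$. For $Q=m^{-1}\sum_b|d_b|^2$, it follows from \eqref{MZ}, \eqref{Dp} and H\"older's inequality that
\[
\|S-Q\|_p\le Cp^{5/2}(J+a/k)\,m^{-1/2}.
\]

Let $\Gamma$ be the supremum of \eqref{quad} over $\sum_{b=0}^{m-1}|z_b|^2=1$, so that $J\le\Gamma$. The eigenvalues $\nu_i$ of the covariance matrix of $(\operatorname{Re}d_b,\operatorname{Im}d_b)_{0\le b<m}$ are at most $\Gamma$, and their sum is $mJ$. The variable $Q-J$ has the law of $m^{-1}\sum_i\nu_i(\zeta_i^2-1)$ with independent standard normal $\zeta_i$. By \eqref{MZ}, $\|Q-J\|_p\le Cp^{3/2}(\Gamma J/m)^{1/2}$. Therefore
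\begin{equation}\label{gen}
S(\omega)-J\prec\big(\sqrt{\Gamma J}+a/k\big)\,m^{-1/2}.
\end{equation}
To bound $\Gamma$, note that $\int_0^{2\pi}|Z|^2=2\pi$ for the polynomials under consideration, and
\begin{equation}\label{Z}
|Z|^2\le m,\qquad \sup_{z\in\R}\int\frac{|Z(y)|^2}{(1+|y-z|)^2}\,dy\le C .
\end{equation}

(i) Insert \eqref{env} in \eqref{quad} and split each of the two integrals at $|y\mp as_0|=1/m$. By the first bound in \eqref{Z}, the inner part is at most $Ca^{2\alpha}m\cdot m^{2\alpha-1}$. By the second, the outer part is at most $Ca^{2\alpha}m^{2\alpha}$. Thus $\Gamma\le C(am)^{2\alpha}$. Since $J\le C_1a^{2\alpha}$, the claim follows from \eqref{gen}.

(ii) Take $\omega=s_0$ and use \eqref{env} again. Since $\hp(0)=0$, we have $|\hp(y)|^2|y|^{-2\alpha}\le C(1+|y|)^{-2}$. So the first term of \eqref{env} contributes at most $Ca^{2\alpha}$. The same is true of the second term on $|y+as_0|\ge1$. On $|y+as_0|<1$ we have $|y-as_0|\ge a$, and hence $|Z(y)|^2|\hp(y-as_0)|^2\le Cma^{-2\beta}\le C$. Thus $\Gamma\le Ca^{2\alpha}$, and \eqref{gen} gives the required bound at $\omega=s_0$.

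Next, $\partial_\omega D_b$ equals $-\ii a$ times the variable $D_b$ built from the filter $u\psi(u)$. The proofs of Lemma~\ref{mean}(i) and of \eqref{Dp} apply to this filter as well. Therefore $\|\partial_\omega S(\omega)\|_p\le Cp^2a(a^{2\alpha}+a/k)$ for $\omega\ge0$. Integration over $|\omega-s_0|\le1/(a\sqrt m)$ and Minkowski's inequality give the required bound for $\sup|S(\omega)-S(s_0)|$.

(iii) Where $\big||y/a|-s_0\big|\ge1/2$, we have $f(y/a)\le2K$. Elsewhere $|y|\ge a/2$, so $|\hp(y)|^2\le Ca^{-9}$. By \eqref{Z}, $\Gamma\le C+Cma^{-9}\int f(y/a)\,dy\le C$. Now apply \eqref{gen}.
\end{proof}

\section{First statistics}\label{s3}

By Lemma~\ref{mean}, the function $J(a,\cdot)$ has a peak of width of order $1/a$ at $s_0$. In this section the peak is tracked while the scale is repeatedly doubled.

Fix a constant $L\ge K$ such that $C_1L^{-2\theta}<c_1/2$. Given a final scale $A=2^q$ and $k\in\mathbb N$, put for $0\le\ell\le q$
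\[
a_\ell=2^{-\ell}A,\qquad m_\ell=\lceil2^{\theta\ell}\rceil,\qquad k_\ell=\lceil2^{-2\theta\ell}k\rceil,\qquad S_\ell=S_{a_\ell,m_\ell,k_\ell}.
\]

\begin{definition}
The \emph{search with parameters $(A,k)$} starts from $\omega_q=0$. For $\ell=q-1,\dots,0$, it takes for $\omega_\ell$ the smallest maximizer of $S_\ell$ on
\[
G_\ell=\{\omega\in a_\ell^{-1}\mathbb Z:\ \omega\ge0,\ |\omega-\omega_{\ell+1}|\le3L/a_\ell\}.
\]
\end{definition}

The observation times of the search do not depend on $X$. They lie in $[0,A]$, since $m_\ell\le2^\ell$. Their number is
\begin{equation}\label{cost}
2\sum_{\ell<q}m_\ell k_\ell\le4\sum_{\ell<q}\big(2^{-\theta\ell}k+2^{\theta\ell}\big)\le C(k+A^\theta).
\end{equation}

\begin{proposition}\label{loc}
Let $f\in\cF$ and $A^{1-2\alpha}\le C_0k$. Then, with constants that also depend on $C_0$,
\[
\omega_0-s_0\prec1/A .
\]
Moreover, for $0\le l<q$, with probability at least $1-C\exp(-2^{\kappa l})$,
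\begin{equation}\label{height}
c\,a_l^{2\alpha}\le S_l(\omega_l)\le Ca_l^{2\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
Let $G^*_\ell$ be the set of non-negative $\omega\in a_\ell^{-1}\mathbb Z$ with $|\omega-s_0|\le5L/a_\ell$. It is non-random and has at most $10L+1$ points. Consider the event
\[
E_\ell=\big\{|S_\ell(\omega)-J(a_\ell,\omega)|\le c_1a_\ell^{2\alpha}/4\ \text{ for all }\omega\in G^*_\ell\big\}.
\]
As $1-2\alpha\ge2\theta$, we have $a_\ell^{1-2\alpha}\le C_0k_\ell$ and $m_\ell^{\alpha-1/2}\le2^{-\theta^2\ell}$. Lemma~\ref{conc}(i) gives $S_\ell(\omega)-J(a_\ell,\omega)\prec a_\ell^{2\alpha}2^{-\theta^2\ell}$. Consequently,
\begin{equation}\label{bad}
\sum_{\ell=l}^{q-1}\PP(E_\ell^c)\le C\exp(-2^{\kappa l}).
\end{equation}

Suppose that $E_\ell$ occurs and $|\omega_{\ell+1}-s_0|\le L/a_{\ell+1}=2L/a_\ell$. Then $G_\ell\subset G_\ell^*$, and $G_\ell$ contains a point $\omega^*$ with $|\omega^*-s_0|\le1/a_\ell$. By Lemma~\ref{mean}(ii),
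\begin{equation}\label{step}
J(a_\ell,\omega_\ell)+\tfrac14c_1a_\ell^{2\alpha}\ge S_\ell(\omega_\ell)\ge S_\ell(\omega^*)\ge\tfrac34c_1a_\ell^{2\alpha}.
\end{equation}
Thus $J(a_\ell,\omega_\ell)\ge c_1a_\ell^{2\alpha}/2$. By Lemma~\ref{mean}(i) and the choice of $L$, this forces $|\omega_\ell-s_0|\le L/a_\ell$.

Initially $|\omega_q-s_0|\le K\le L/a_q$. By induction, on $\bigcap_{\ell=l}^{q-1}E_\ell$ we have $|\omega_l-s_0|\le L2^l/A$, and \eqref{step} gives \eqref{height}. Whatever happens at the remaining levels,
\[
|\omega_0-\omega_l|\le\sum_{\ell<l}3L/a_\ell\le3L2^l/A .
\]
By \eqref{bad}, $\PP(|\omega_0-s_0|>4L2^l/A)\le C\exp(-2^{\kappa l})$ for $l<q$. For $l\ge q$ this probability is zero. This proves the first statement.
\end{proof}

\section{Second statistics}\label{s4}

This section gives two statistics that carry information about $\alpha$. One uses frequencies near the origin. For $a\ge1$, $m=\lfloor a^8\rfloor$ and $k=\lceil a\rceil$, put
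\[
Y_a=\tfrac13\big(4S_{2a,m,k}(0)-S_{a,m,k}(0)\big).
\]
It requires at most $8a^9$ observations in $[0,2a^9]$.

\begin{proposition}\label{origin}
If $f\in\cG$, then $Y_a-s_0^{-4\alpha}\prec a^{-4}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{mean}(iv), $\frac13(4J(2a,0)-J(a,0))=s_0^{-4\alpha}+O(a^{-4})$. The random error is bounded by Lemma~\ref{conc}(iii).
\end{proof}

The other statistic uses frequencies near the pole. Define weights $w_0,\dots,w_{r+1}$ by
\[
\sum_{i=0}^{r+1}w_iz^i=\text{const}\cdot\prod_{l=0}^r(z-2^{-l}),\qquad \sum_{i=0}^{r+1}i\,w_i=\frac1{2\ln2}.
\]
The normalization is possible because $z=1$ is a simple root. Write $\Pi_I$ for the projection onto an interval $I$, and set $\ln x=0$ for $x\le0$. For $a\ge1$, $k\in\mathbb N$ and $m=\lfloor a^{2\beta}\rfloor$, put
\[
V_{a,k}(\omega)=\Pi_{[\theta,\frac12-\theta]}\Big(\sum_{i=0}^{r+1}w_i\ln S_{2^ia,m,k}(\omega)\Big).
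\]
This function requires at most $Ca^{2\beta}k$ observations in $[0,Ca^{2\beta+1}]$.

\begin{proposition}\label{pole}
Let $f\in\cH_\beta$ and $a^{1-2\alpha}\le C_0k$. Then, with constants that also depend on $C_0$,
\[
\sup\big\{|V_{a,k}(\omega)-\alpha|:\ |\omega-s_0|\le2^{-r-1}a^{-\beta-1}\big\}\prec a^{-\beta}.
\]
\end{proposition}

\begin{proof}
Since $\sum_iw_i2^{-il}=0$ for $l=0,\dots,r$, Lemma~\ref{mean}(iii) gives
\[
\sum_iw_i\ln J(2^ia,s_0)=\alpha+O(a^{-\beta}).
\]
Let $\xi$ be the supremum of $|S_{2^ia,m,k}(\omega)/J(2^ia,s_0)-1|$ over $0\le i\le r+1$ and the stated range of $\omega$. By Lemmas~\ref{mean}(ii) and~\ref{conc}(ii), $\xi\prec a^{-\beta}$. If $\xi\le1/2$, then $|V_{a,k}(\omega)-\alpha|\le C(\xi+a^{-\beta})$ throughout that range. If $\xi>1/2$, the same inequality holds because $|V_{a,k}-\alpha|\le1/2$.
\end{proof}

\section{Estimation of $(s_0,\alpha)$}\label{s5}

Introduce the rates
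\[
R_1(\alpha)=\min\big(T,\,n^{\frac1{1-2\alpha}}\big),\qquad R_2=N^{4/9},\qquad R_3(\alpha)=\min\big(T^{\frac\beta{2\beta+1}},\,n^{\frac\beta{2\beta+1-2\alpha}}\big).
\]
The best scales in Propositions~\ref{loc} and~\ref{pole} depend on $\alpha$. We select them with a preliminary estimate, read from the height of the peak. Let $[x]_2$ be the largest power of two not exceeding $x$.

\begin{definition}\label{est}
Let $N\ge4$.

\emph{First stage.} Run the search with $A=[N]_2=2^q$ and $k=n$. For $l=\lfloor q/2\rfloor$ put
\[
\tilde\alpha=\Pi_{[\theta,\frac12-\theta]}\Big(\frac{\ln S_l(\omega_l)}{2\ln a_l}\Big).
\]

\emph{Second stage.}
\begin{enumerate}
\item[(a)] Run a new search with $A=[R_1(\tilde\alpha)]_2$ and $k=n$, and put $\hat s=\Pi_{[1+\theta,K]}(\omega_0)$.
\item[(b)] With $a=N^{1/9}$, put $\check\alpha=-\ln\big(\Pi_{[K^{-2},1]}Y_a\big)/(4\ln\hat s)$.
\item[(c)] With $a=[R_3(\tilde\alpha)^{1/\beta}]_2$ and $k=\lceil na^{-2\beta}\rceil$, put $\hat\alpha=V_{a,k}(\hat s)$.
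\end{enumerate}
\end{definition}

For every value of $\tilde\alpha$ we have $A\le T$ and $A^\theta\le n$ in both searches, and $a^{2\beta}\le n$, $a^{2\beta+1}\le T$ in (c). By \eqref{cost} and the counts in Section~\ref{s4}, there is a constant $C_2\ge1$ such that at most $C_2n$ observations in $[0,C_2T]$ are used. To obtain an $(n,T)$-design, apply Definition~\ref{est} with $(\lfloor n/C_2\rfloor,T/C_2)$ in place of $(n,T)$. This changes the rates by bounded factors only, so we ignore the replacement in the proofs.

\begin{lemma}\label{pilot}
Let $f\in\cF$. Outside a negligible event, $c\le R_i(\tilde\alpha)/R_i(\alpha)\le C$ for $i=1,3$.
\end{lemma}

\begin{proof}
At the first stage $A^{1-2\alpha}\le n=k$, and both $2^l$ and $a_l$ are of order $\sqrt N$. By \eqref{height}, $|\tilde\alpha-\alpha|\le C/\ln N$ outside a negligible event. If $n\ge T$, then $R_1$ and $R_3$ do not depend on $\alpha$. If $n<T$, then $N=n$, and $\ln R_1$ and $\ln R_3$ are Lipschitz on $[\theta,\frac12-\theta]$ with constant $C\ln N$.
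\end{proof}

The following theorem is the main result.

\begin{theorem}\label{main}
There are $N_0,C,\kappa>0$, depending only on $K,\beta,\psi$, such that for all $n$ and $T$ with $N\ge N_0$ and all $x\ge0$, the above two-stage $(n,T)$-design gives
\begin{align}
\sup_{f\in\cF}\PP\big(R_1(\alpha)\,|\hat s-s_0|>x\big)&\le Ce^{-x^\kappa},\label{m1}\\
\sup_{f\in\cG}\PP\big(R_2\,|\check\alpha-\alpha|>x\big)&\le Ce^{-x^\kappa},\label{m2}\\
\sup_{f\in\cH_\beta}\PP\big(R_3(\alpha)\,|\hat\alpha-\alpha|>x\big)&\le Ce^{-x^\kappa}.\label{m3}
\end{align}
Let the estimators be computed along any sequence $(n_j,T_j)$ with $N_j\ge N_0$, and put $x_j=(2\ln(j+1))^{1/\kappa}$. Then, for $f$ in $\cF$, $\cG$ and $\cH_\beta$ respectively, there is an almost surely finite random variable $\xi$ such that for all $j\ge1$
\begin{align*}
|\hat s_j-s_0|&\le\xi\,x_j\max\big(T_j^{-1},\,n_j^{-1/(1-2\alpha)}\big),\\
|\check\alpha_j-\alpha|&\le\xi\,x_j\max\big(T_j^{-4/9},\,n_j^{-4/9}\big),\\
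|\hat\alpha_j-\alpha|&\le\xi\,x_j\max\big(T_j^{-\beta/(2\beta+1)},\,n_j^{-\beta/(2\beta+1-2\alpha)}\big).
\end{align*}
In particular, the estimators are strongly consistent if $N_j\ge j$. If $N_j\ge2^j$, then $x_j=O((\ln\ln N_j)^{1/\kappa})$.
\end{theorem}

\begin{proof}
We may suppose that the uniform variables are drawn in advance for every dyadic value of the scales in (a) and (c). The corresponding statistics are then all defined, although only those selected by $\tilde\alpha$ are observed. The argument uses union bounds, so no independence between the stages is needed. All the errors are bounded and all the rates are at most $N^{K/2}$. By Remark~\ref{prec}, negligible events can be discarded.

By Lemma~\ref{pilot}, the scale in (a) belongs to the non-random set of powers of two in $[cR_1(\alpha),CR_1(\alpha)]$. This set has a bounded number of elements, and each of them satisfies $A^{1-2\alpha}\le Cn$. The error $|\hat s-s_0|$ is at most the largest error of the corresponding searches. Proposition~\ref{loc} gives \eqref{m1}.

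The function $(y,s)\mapsto-\ln y/(4\ln s)$ is Lipschitz on $[K^{-2},1]\times[1+\theta,K]$ and equals $\alpha$ at $(s_0^{-4\alpha},s_0)$. Since $R_1(\alpha)\ge N$, the bound \eqref{m2} follows from \eqref{m1} and Proposition~\ref{origin}.

By Lemma~\ref{pilot} again, the scale in (c) takes one of a bounded number of non-random values $a$, each with $a^\beta$ of order $R_3(\alpha)$. For these values
\[
a^{2\beta+1}\le CT,\qquad a^{2\beta+1-2\alpha}\le Cn,\qquad a^\beta\ge cN^{\beta/(2\beta+1)}.
\]
The second inequality gives $a^{1-2\alpha}\le Ck$, so Proposition~\ref{pole} applies. It also gives $n^{1/(1-2\alpha)}\ge ca^{2\beta+1}$, and hence $R_1(\alpha)\ge ca^{2\beta+1}$. Thus
\[
\big\{|\hat s-s_0|>2^{-r-1}a^{-\beta-1}\big\}\subset\big\{R_1(\alpha)|\hat s-s_0|>ca^\beta\big\},
\]
and this event is negligible by \eqref{m1}. Outside these events, $|\hat\alpha-\alpha|$ is at most the largest of the corresponding suprema in Proposition~\ref{pole}. This proves \eqref{m3}.

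For $x=x_j$ the right sides of \eqref{m1}--\eqref{m3} equal $C(j+1)^{-2}$. The Borel--Cantelli lemma gives the almost sure bounds.
\end{proof}

\begin{remark}\label{compare}
In the notation of \cite{AAFO,AKO}, the $j$th estimator averages $m_j$ coefficients with spacing at least $\gamma_j$. It therefore needs a record of length at least of order $T_j=m_j\gamma_j$. The summability conditions of those papers imply $r_j^2m_j\ge c\max(1,a_j^2/\gamma_j^2)\ge ca_j/\gamma_j$, with $c$ independent of $j$. Hence $a_j^2r_j\ge ca_j^{5/2}T_j^{-1/2}$, and
\[
\max(a_j^2r_j,a_j^{-1})\ge cT_j^{-1/7},\qquad \max(a_j^2r_j,a_j^{-2})\ge cT_j^{-2/9}.
\]
With $n_j=\lceil T_j\rceil$, Theorem~\ref{main} raises these exponents to $1$ for $s_0$ and to $4/9$ for $\alpha$. The first exponent is already reached when $n_j$ is of order $T_j^{1-2\alpha}$. On $\cH_4$, the second is reached when $n_j$ is of order $T_j^{1-2\alpha/9}$.
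\end{remark}

\begin{remark}\label{variants}
Two features of the construction can be removed at a logarithmic cost.

First, $\tilde\alpha$ can select only $O(\ln n)$ different scales. Sampling for all of them in advance gives a design independent of $X$. It satisfies Theorem~\ref{main} with $n/\ln n$ in place of $n$.

Second, $K$ need not be known. Let $N_j\ge2^j$, and let $K_j\to\infty$ so slowly that eventually $N_0(K_j)\le N_j$ and $C(K_j)\exp(-j^{\kappa(K_j)})\le j^{-2}$. The classes increase with $K$. So the almost sure bounds hold for all large $j$, with $x_j=j\le\log_2N_j$, for every density that lies in the respective class for some $K$.
\end{remark}

\begin{remark}\label{nopole}
Suppose that the lower bound on $h$ is dropped from the definition of $\cG$. Then $f$ may have no pole. Lemmas~\ref{mean}(iv) and~\ref{conc}(iii) do not use that bound. With $a=N^{1/9}$ and $m,k$ as in $Y_a$, they show that
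\[
\Big(Y_a,\ \frac{4a^2}{3c_\psi}\big(S_{a,m,k}(0)-S_{2a,m,k}(0)\big)\Big)
\]
estimates $(y_1,y_2)=(s_0^{-4\alpha},\alpha s_0^{-4\alpha-2})$ with error $\prec N^{-2/9}$. These are the estimating equations of \cite{AAFO}. Since $s_0^2\ln s_0=-y_1\ln y_1/(4y_2)$ and $\alpha=s_0^2y_2/y_1$, their solution is Lipschitz on the compact set of admissible $(y_1,y_2)$. Solving them at a nearest admissible point gives errors $\prec N^{-2/9}$. Thus in this case the rate $T^{-2/9}$ is obtained from $O(T)$ values of $X$.
\end{remark}

\section{Optimality of the rates}\label{s6}

This section shows that the rates in \eqref{m1}--\eqref{m3} cannot be improved. Let $f_0,f_1$ be even, almost everywhere positive spectral densities with $\int(1+\lambda^2)(f_0+f_1)\,d\lambda<\infty$. We use the continuous versions of the corresponding processes. Put $\underline f=\min(f_0,f_1)$ and
\[
\Lambda(\lambda)=\sup_v\frac{|v(\lambda)|^2}{\int|v|^2\underline f}.
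\]
The supremum is over all non-zero $v(\lambda)=\sum_{i=1}^nz_ie^{\ii t_i\lambda}$ with $z_i\in\mathbb C$ and $t_i\in[0,T]$. Thus $\Lambda$ is the reciprocal of a Christoffel function, maximized over the observation times. We write $H^2(P_0,P_1)=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$.

\begin{lemma}\label{hell}
Let $P_0,P_1$ be the laws of the data of an arbitrary $(n,T)$-design under $f_0,f_1$. Then
\[
H^2(P_0,P_1)\le\int_\R\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\Lambda\,d\lambda .
\]
\end{lemma}

\begin{proof}
Conditioning on the auxiliary element, we may assume that each $t_i$ is a function of the earlier values $x_1,\dots,x_{i-1}$. We may also assume that the times are distinct. Indeed, a repeated time can be replaced by a new one whose value is ignored, and ignoring data does not increase $H$.

For $u\in[0,1]$ put $f_u=((1-u)\sqrt{f_0}+u\sqrt{f_1})^2\ge\underline f$. For $x\in\R^n$, let $\Sigma_u=\Sigma_u(x)$ be the positive definite matrix with entries $\int e^{\ii(t_i-t_j)\lambda}f_u(\lambda)\,d\lambda$, where the times are those determined by $x$. Set
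\[
p_u(x)=(2\pi)^{-n/2}(\det\Sigma_u)^{-1/2}\exp\big(-\tfrac12x^\top\Sigma_u^{-1}x\big).
\]
This is the product of $n$ successive conditional Gaussian densities. The mean and variance of the $i$th factor depend only on $x_1,\dots,x_{i-1}$, so $p_u$ is a probability density. For $u=0,1$ it is the density of the data. To see this, note that $t_i$ is fixed once $x_1,\dots,x_{i-1}$ are given. By induction on $i$, the conditional law of $X$ given $x_1,\dots,x_i$ is then the same as for non-random times $t_1,\dots,t_i$.

Fix $u\in(0,1)$ and let $\E$ denote expectation under $p_u$. The function
\[
g=\partial_u\ln f_u=2\big(\sqrt{f_1}-\sqrt{f_0}\big)/\sqrt{f_u}
\]
is real, even and bounded. Consider the real Hilbert space of functions with $v(-\lambda)=\overline{v(\lambda)}$, with inner product $\langle v,v'\rangle=\int v\,\overline{v'}f_u$ and norm $\|\cdot\|$. The Gram--Schmidt procedure gives orthonormal functions $v_i=\sum_{j\le i}M_{ij}e^{\ii t_j\lambda}$, where $M$ is real and lower triangular and $M\Sigma_uM^\top$ is the identity. Put $\zeta=Mx$. Then $v_i$ depends only on $x_1,\dots,x_{i-1}$, while the innovation $\zeta_i$ is standard normal and independent of these values.

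The matrix $M(\partial_u\Sigma_u)M^\top$ has entries $\langle v_i,gv_j\rangle$. With $\mu_i=\sum_{j\le i}\zeta_jv_j$ and $\mu_0=0$, differentiation at fixed $x$ gives
\begin{align*}
\partial_u\ln p_u&=\frac12\sum_{i,j}\langle v_i,gv_j\rangle\zeta_i\zeta_j-\frac12\sum_i\langle v_i,gv_i\rangle\\
&=\sum_i\Big(\langle v_i,g\mu_{i-1}\rangle\zeta_i+\frac12\langle v_i,gv_i\rangle(\zeta_i^2-1)\Big).
\end{align*}
The last summands are martingale differences. Hence
\[
I(u):=\E(\partial_u\ln p_u)^2=\sum_i\E\Big(\langle v_i,g\mu_{i-1}\rangle^2+\frac12\langle v_i,gv_i\rangle^2\Big)\le\sum_i\E\langle v_i,g\mu_i\rangle^2 .
\]
The sequence $g\mu_i$ is a martingale with values in the Hilbert space, and so
\[
\langle v_i,g\mu_i\rangle=\E\big(\langle v_i,g\mu_n\rangle\mid x_1,\dots,x_i\big).
\]
Jensen's inequality, Bessel's inequality and the orthogonality of martingale increments now give, in turn,
\[
I(u)\le\E\sum_i\langle v_i,g\mu_n\rangle^2\le\E\|g\mu_n\|^2=\E\sum_i\|gv_i\|^2=4\,\E\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\sum_i|v_i|^2\,d\lambda .
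\]
For fixed $\lambda$, the function $v=\sum_i\overline{v_i(\lambda)}\,v_i$ satisfies
\[
v(\lambda)=\sum_i|v_i(\lambda)|^2=\int|v|^2f_u\ge\int|v|^2\underline f .
\]
Therefore $\sum_i|v_i(\lambda)|^2\le\Lambda(\lambda)$. Finally, by the Cauchy--Schwarz inequality,
\[
H^2(P_0,P_1)=\int\Big(\int_0^1\partial_u\sqrt{p_u(x)}\,du\Big)^2dx\le\frac14\int_0^1I(u)\,du .\qedhere
\]
\end{proof}

From now on $s>1$, $\alpha\in(0,1/2)$ and $\beta>0$ are fixed. Constants may depend on them, but not on $n$, $T$ or the size of the perturbations.

\begin{lemma}\label{chris}
Suppose that $0\le\Delta\le1$ and
\begin{equation}\label{floor}
1/\underline f(\nu)\le C\big(\Delta^{2\alpha}+|\nu-s|^{2\alpha}+|\nu-s|^4\big)\quad\text{for almost all }\nu\in\R .
\end{equation}
Then, for $\lambda\ge0$,
\[
\Lambda(\lambda)\le C(1+\lambda)^4\min\big\{n,\ T(|\lambda-s|+\Delta+1/T)^{2\alpha}\big\}.
\]
The second entry of the minimum is omitted if $T=\infty$.
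\end{lemma}

\begin{proof}
Let $v(\lambda)=\sum_iz_ie^{\ii t_i\lambda}$, and let $\chi$ be smooth and compactly supported with $\chi(t_i)=1$ for all $i$. By Fourier inversion, $2\pi v(\lambda)=\int\widehat\chi(y)v(\lambda+y)\,dy$. The Cauchy--Schwarz inequality and \eqref{floor} give
\[
\frac{|v(\lambda)|^2}{\int|v|^2\underline f}\le\int\frac{|\widehat\chi(y)|^2}{\underline f(\lambda+y)}\,dy\le C\int|\widehat\chi(y)|^2\big(\Delta^{2\alpha}+|\lambda-s|^{2\alpha}+|\lambda-s|^4+|y|^{2\alpha}+y^4\big)dy .
\]

Take a smooth partition of unity $\sum_{j\in\mathbb Z}\chi_1(t-j)=1$ with $\chi_1$ supported in $(-1,1)$. Let $\chi$ be the sum of the terms, at most $2n$ in number, for which $(j-1,j+1)$ contains some $t_i$. At most two terms are non-zero at any point, so $\int(\chi^2+(\chi'')^2)\le Cn$. Plancherel's identity gives the first bound.

For the second bound take $\chi(t)=\chi_0(t/T)$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[0,1]$. Then $\int|\widehat\chi(y)|^2|y|^pdy\le CT^{1-p}$ for $p=0,2\alpha,4$. It remains to use $T\ge1$ and $|\lambda-s|^4\le C(1+\lambda)^4|\lambda-s|^{2\alpha}$.
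\end{proof}

\begin{theorem}\label{lower}
There are $c_0>0$ and $K_0$, depending only on $s,\alpha,\beta$, with the following property. For all $K\ge K_0$, $n\ge1$ and $T\ge1$, and in each of the three cases below, there are densities $f_0,f_1$ in the indicated class such that $f_0$ has parameters $(s,\alpha)$ and $f_1$ has parameters
\begin{enumerate}
\item[\rm(i)] $(s+2c_0/R_1(\alpha),\ \alpha)$, for the class $\cG\cap\cH_\beta$;
\item[\rm(ii)] $(s,\ \alpha+2c_0/R_2)$, for the class $\cG$;
\item[\rm(iii)] $(s,\ \alpha+2c_0/R_3(\alpha))$, for the class $\cH_\beta$, or for $\cG\cap\cH_\beta$ if $\beta\ge4$,
\end{enumerate}
and $H(P_0,P_1)\le1/2$ for every $(n,T)$-design.

Consequently, for every design and every estimator of the parameter that differs, under one of the two densities the error is at least $c_0/R_1(\alpha)$, $c_0/R_2$ or $c_0/R_3(\alpha)$, respectively, with probability at least $1/4$.
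\end{theorem}

\begin{proof}
The last statement is the usual two-point argument. The total variation distance is at most $H\le1/2$, so the two error probabilities of any test have sum at least $1/2$. Apply this to the test that chooses the parameter value nearest to the estimate.

Let $h_*$ be smooth and even, with $0<h_*\le1$, $h_*=1$ on $[-s-1,s+1]$, and $h_*(\lambda)=|\lambda|^{4\alpha-4}$ for $|\lambda|\ge s+2$. In all three cases put
\[
f_0(\lambda)=h_*(\lambda)|\lambda^2-s^2|^{-2\alpha}.
\]
This density is of order $\lambda^{-4}$ at infinity. The integrand in Lemma~\ref{hell} is even, so we consider only $\lambda\ge0$ and write $x=\lambda-s$. We assume that $2c_0\le(1-2\alpha)/4$.

\emph{Perturbation of the location.} Let $\Delta=2c_0/R_1(\alpha)$ and $f_1(\lambda)=h_*(\lambda)|\lambda^2-(s+\Delta)^2|^{-2\alpha}$. Both densities belong to $\cG\cap\cH_\beta$ for large $K$, and \eqref{floor} holds. We have
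\[
\int_{|x|\le2\Delta}\big(\sqrt{f_1}-\sqrt{f_0}\big)^2d\lambda\le\int_{|x|\le2\Delta}(f_0+f_1)\,d\lambda\le C\Delta^{1-2\alpha}.
\]
For $|x|>2\Delta$, the mean value theorem in the location parameter gives
\[
(1+\lambda)^4\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le C\Delta^2h_*(\lambda)(1+\lambda)^{2-2\alpha}|x|^{-2-2\alpha}\le C\Delta^2|x|^{-2-2\alpha}.
\]
By Lemmas~\ref{hell} and~\ref{chris},
\[
H^2\le C\min\big\{n\Delta^{1-2\alpha},\ T\Delta+(T\Delta)^{1-2\alpha}\big\}\le Cc_0^{1-2\alpha}.
\]
This proves (i) for small $c_0$.

\emph{Perturbation of the memory parameter.} Let $\phi$ be smooth and even, with $0\le\phi\le1$, $\phi=1$ on $[-\frac18,\frac18]$ and $\phi=0$ outside $[-\frac14,\frac14]$. For $0<\varepsilon\le2c_0$ and $\tau\in\{0,1\}$, put $\delta=\varepsilon^{1/\beta}$, $\delta_0=\varepsilon^{1/4}$ and
\[
f_1=f_0e^{-2\varepsilon G},\qquad G(\lambda)=\phi(x/\delta)\ln|x/\delta|+\tau\,\phi(\lambda/\delta_0)\ln|\lambda^2-s^2| .
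\]
Extend $f_1$ evenly. The two terms of $G$ have disjoint supports and $G\le C$. Hence $f_1\ge cf_0$, and \eqref{floor} holds with $\Delta=0$.

The density $f_1$ has the form \eqref{model} with parameters $(s,\alpha+\varepsilon)$ and
\[
h(\lambda)=h_*(\lambda)|\lambda^2-s^2|^{2\varepsilon}e^{-2\varepsilon G(\lambda)}.
\]
This function is uniformly bounded on $|x|\ge1/4$. For $|x|\le1/4$,
\[
h(s+x)=\delta^{2\varepsilon}(2s+x)^{2\varepsilon}e^{2\varepsilon\Phi(x/\delta)},\qquad \Phi(y)=(1-\phi(y))\ln|y| .
\]
Here $c\le\delta^{2\varepsilon}\le1$. Also $|\Phi(y)|\le C|y|^\beta$, so $\varepsilon|\Phi(x/\delta)|\le C|x|^\beta$. Thus $h$ satisfies the conditions of Assumptions~\ref{A1} and~\ref{A3}, uniformly in $\varepsilon$. If $\tau=1$ and $0\le\lambda\le1/2$, then
\[
|\ln h(\lambda)|=2\varepsilon\big(1-\phi(\lambda/\delta_0)\big)\,|\ln(s^2-\lambda^2)|\le C\varepsilon(\lambda/\delta_0)^4=C\lambda^4,
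\]
and Assumption~\ref{A2} holds too.

The two densities differ only where $|x|\le\delta/4$ or $\lambda\le\delta_0/4$. On the first set, with $y=x/\delta$, we have $0\le e^{-\varepsilon G}-1\le\varepsilon|y|^{-\varepsilon}\big|\ln|y|\big|$. Since $2\alpha+2\varepsilon\le\alpha+1/2<1$,
\[
\int_{|x|\le\delta/4}\big(\sqrt{f_1}-\sqrt{f_0}\big)^2d\lambda\le C\varepsilon^2\delta^{1-2\alpha}.
\]
The integral over the second set is at most $C\tau\varepsilon^2\delta_0$. In particular $\int f_1\le C$. So for large $K$ we have $f_1\in\cH_\beta$, and also $f_1\in\cG$ if $\tau=1$. By Lemmas~\ref{hell} and~\ref{chris},
\begin{equation}\label{H2}
H^2\le C\varepsilon^2\min\big\{n\delta^{1-2\alpha},\,1+T\delta\big\}+C\tau N\varepsilon^{9/4}.
\end{equation}

If $\varepsilon\le2c_0/R_3(\alpha)$, then $\delta\le R_3(\alpha)^{-1/\beta}$, and the minimum in \eqref{H2} is at most $2R_3(\alpha)^2$. The first term is then at most $Cc_0^2$. If $\varepsilon\le2c_0/R_2$, the second term is at most $Cc_0^{9/4}$.

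For (iii), take $\varepsilon=2c_0/R_3(\alpha)$ and $\tau=0$. If $\beta\ge4$, then $R_3(\alpha)\ge R_2$, so we may take $\tau=1$ instead. For (ii), take $\varepsilon=2c_0/R_2$ and $\tau=1$, and use the construction with $4(1-2\alpha)$ in place of $\beta$. For that value $R_3(\alpha)\le\min(T^{4/9},n^{4/9})=R_2$, so both conditions on $\varepsilon$ hold. In each case $H\le1/2$ when $c_0$ is small.
\end{proof}

\begin{remark}
The densities in case (i) have the same $h$ and $\alpha$. Thus the rate for $s_0$ cannot be improved even when everything else is known. For finite $T$ and $n\ge T$, none of the three pairs depends on $n$. Letting $n\to\infty$ along a dense sequence of times shows that the rates $T^{-1}$, $T^{-4/9}$ and $T^{-\beta/(2\beta+1)}$ are also optimal for the continuous record on $[0,T]$.
\end{remark}

\section{Directions for future research}\label{s7}

The results above concern orders of magnitude. The constants and the power of the iterated logarithm were not optimized. Limit distributions under sparse designs, and a numerical calibration of the constant $L$, would be needed for applications.

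Remark~\ref{variants} loses a logarithm when all observation times are fixed in advance and $\alpha$ is unknown. It would be interesting to find the exact price of this restriction, and the price of adapting to an unknown $\beta$.

Lemma~\ref{hell} does not use the form \eqref{model}. It may therefore help in the study of spectral densities with several poles, where poles of different strengths compete for the same observations, and of cyclic long-memory random fields.

\end{document}
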